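\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,enumitem}
\usepackage[numbers,sort]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclarePairedDelimiter{\inpr}{\langle}{\rangle}
\DeclarePairedDelimiter{\norm}{\|}{\|}
\DeclareMathOperator{\argmax}{arg\,max}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Rtl}{\tilde{R}}
\newcommand{\eps}{\varepsilon}

\title{Online Inverse Convex Optimization: Polynomial-Time Near-Optimal Algorithm, Robustness to Suboptimality, and Minimax Rates}
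\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online inverse optimization, a learner recommends actions from changing feasible sets and then sees what an agent with an unknown objective chose. For linear objectives, the minimax regret is now known, does not grow with the horizon $T$, and can be attained efficiently. We study the case where the objective is an \emph{arbitrary} Lipschitz concave function on $[0,1]^n$. For every fixed $n$, we give a deterministic method that runs in time polynomial in $T$ and commits to a concave objective before each round. Up to an $O(\ln^4T)$ factor, its regret is $1+\sqrt{\Delta_T}$ for $n\le2$, $T^{1/3}+(\Delta_TT)^{1/4}$ for $n=3$, and $T^{1-2/n}$ for $n\ge4$, where $\Delta_T$ is the agent's cumulative suboptimality, which need not be known. We prove matching lower bounds for every $n\ge2$ and every level of suboptimality. For an optimal agent, they hold even for increasing utilities and linear budget sets. The method rests on an expansion of concave functions in a fixed dictionary of polynomial size. We also determine the minimax regret against an optimal agent with no logarithmic gap: it is $\Theta(1)$ for $n=1$, $\Theta(\sqrt{\ln T})$ for $n=2$, and $\Theta(T^{1-2/n})$ for $n\ge3$.
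\end{abstract}

\section{Introduction}\label{sec:intro}
Inverse optimization explains observed decisions by an objective that they optimize~\citep{Ahuja2001}. In many applications, the modeler knows the shape of this objective but has no formula for it. The standard example is a consumer who maximizes a concave utility over a budget set, the subject of revealed preference theory~\citep{Afriat1967}. Convex forward problems are also the usual model in data-driven inverse optimization~\citep{Keshavarz2011,Bertsimas2015,Aswani2018}.

We consider the online version of the problem. In rounds $t=1,\dots,T$, an \emph{agent} with an unknown objective $f^*$ chooses an action $x_t$ from a feasible set $X_t\subseteq\R^n$. A \emph{learner} predicts the objective from past observations, and the prediction induces an action $\hat x_t\in X_t$. The learner never sees a value of $f^*$. Its performance is measured by the \emph{regret} $\sum_t(f^*(x_t)-f^*(\hat x_t))$.

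For linear $f^*$, this problem is well understood. \citet{Barmann2017} obtained $O(\sqrt T)$ regret, and \citet{Besbes2025} and \citet{Gollapudi2021} obtained bounds logarithmic in $T$. \citet{Sakaue2025} achieved $O(n\ln T)$ with the online Newton step and extended the guarantee to suboptimal agents. They left open both the removal of the $\ln T$ factor and the treatment of nonlinear objectives. The first question has since been settled: under Euclidean normalization, the minimax regret is $\Theta(\sqrt n)$ for $T\ge n$, and it can be attained efficiently and robustly~\citep{Dewasurendra2026,Cai2026,Sakaue2026a,Gupta2026,Sakaue2026b,Zhou2026}.

Much less is known about the second question. One can discretize the domain and run a linear method. However, no method that relies only on Lipschitz continuity can beat $T^{1-1/n}$, since $T$ disjoint bumps of height about $T^{-1/n}$ can be given arbitrary signs. Alternatively, one can let the members of covers of the objective class vote, as in \citet{Dewasurendra2026}. Covers of the concave functions are exponentially large, and the vote returns an action without an estimate of the objective. What is the optimal regret when the objective is only known to be concave, and can it be attained in polynomial time?

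\begin{table}[t]
\centering\small
\caption{Regret for Lipschitz concave objectives on $[0,1]^n$ against an optimal agent, with $n$ fixed. A method is proper if it commits to a concave objective before seeing $X_t$. The notation $\tilde O$ hides powers of $\ln T$. The first two rows are what the cited results give when applied to this class (Section~\ref{sec:related}).}
\label{tab:comparison}
\medskip
\begin{tabular}{lllllc}
\toprule
& $n=1$ & $n=2$ & $n\ge3$ & Proper & $\mathrm{poly}(T)$ time\\
\midrule
\citet{Sakaue2025} on a grid & $\tilde O(T^{1/2})$ & $\tilde O(T^{2/3})$ & $\tilde O(T^{n/(n+1)})$ & No & Yes\\
\citet{Dewasurendra2026} & $O(1)$ & $O(\ln T)$ & $O(T^{1-2/n})$ & No & No\\
This work (Section~\ref{sec:method}) & $\tilde O(1)$ & $\tilde O(1)$ & $\tilde O(T^{1-2/n})$ & Yes & Yes\\
This work (Section~\ref{sec:exact}) & $O(1)$ & $O(\sqrt{\ln T})$ & $O(T^{1-2/n})$ & No & No\\
\midrule
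Lower bound (Section~\ref{sec:lower}) & $\Omega(1)$ & $\Omega(\sqrt{\ln T})$ & $\Omega(T^{1-2/n})$ & &\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Our contributions}
We answer both parts of this question; see Table~\ref{tab:comparison}. Define
\begin{equation}\label{eq:rate}
\Phi_n(T,\Delta)\coloneqq
\begin{cases}
1+\sqrt\Delta & \text{if } n\le2,\\
T^{1/3}+(\Delta T)^{1/4} & \text{if } n=3,\\
T^{1-2/n} & \text{if } n\ge4.
\end{cases}
\end{equation}

First, we give a deterministic proper method with regret $O(\Phi_n(T,0)\ln^4T)$ against an optimal agent (Theorem~\ref{thm:main}). For each fixed $n$, it runs in time polynomial in $T$ and solves one forward problem per round. The difficulty is that a concave function can bend sharply at unknown places and in unknown directions, so the cells on which it is nearly affine are not known in advance. We show that every concave function has a multiscale expansion with small coefficients in one fixed dictionary of anisotropic bumps (Lemma~\ref{lem:atoms}). The search for the cells then becomes a linear learning problem over the dictionary.

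Second, we extend the method to agents with unknown cumulative suboptimality $\Delta_T$ and obtain regret $O(\Phi_n(T,\Delta_T)\ln^4T)$ (Theorem~\ref{thm:robust}). For every $n\ge2$, we prove an $\Omega(\Phi_n(T,\Delta))$ lower bound on convex feasible sets (Theorem~\ref{thm:lower}). Thus the agent's optimality improves the exponent of the regret in dimensions two and three. From dimension four on, it is worth at most a polylogarithmic factor.

Third, we determine the minimax regret against an optimal agent up to factors depending only on $n$ (Theorem~\ref{thm:exact}). The plane is a critical case, with regret $\Theta(\sqrt{\ln T})$. In particular, the horizon-free guarantees of the linear theory extend to concave objectives only when $n=1$.

\subsection{Related work}\label{sec:related}
Our protocol and performance measures are those of \citet{Sakaue2025}, with concave objectives in place of linear ones. Applying their robust bound to functions that are constant on each of $k^n$ cubes gives regret $\tilde O(k^n+T/k)$, which yields the first row of Table~\ref{tab:comparison}. \citet{Dong2018} study online inverse optimization for finitely parametrized convex programs under a different loss. Learning from revealed preferences with i.i.d.\ budgets is studied in \citep{Beigman2006,Balcan2014}.

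The closest nonparametric result is due to \citet{Dewasurendra2026}, who extends the voting rule of \citet{Joshi2026} to all accuracy scales. Combined with the entropy bound of \citet{Bronshtein1976}, it gives the second row of Table~\ref{tab:comparison}. The upper bounds for $n\ne2$ in Theorem~\ref{thm:exact} are therefore consequences of that work. As the preprint has been withdrawn, we reprove what we need. To our knowledge, the polynomial-time guarantees, the dependence on $\Delta_T$, the nonparametric lower bounds, and the rate $\sqrt{\ln T}$ are new.

Our method uses several known tools. One subroutine is the metric revocation of \citet{Gupta2026}, in the signed form developed by \citet{Sakaue2026b}. We also use the constraint reduction of \citet{Cutkosky2018}. To adapt to $\Delta_T$, we aggregate learners as in MetaGrad~\citep{vanErven2016} and rescale their feedback, an idea from \citep{Sakaue2026b}. Running one learner per scale is a form of algorithmic chaining~\citep{Gaillard2015}. For $n\ge4$, sequential complexity bounds~\citep{Rakhlin2015} give the same exponent as our method, but without an efficient algorithm.

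The ellipsoids in Lemma~\ref{lem:atoms} play the role of the Macbeath ellipsoids that \citet{Abdelkader2023} combine with partitions of unity. We obtain them from a log-Laplace transform, as in the entropic barrier~\citep{Bubeck2015}. In batch convex regression, where noisy function values are observed, \citet{Kur2022} give a nearly minimax estimator that runs in polynomial time for fixed $n$.

\section{Preliminaries}
We write $|\cdot|$ for the Euclidean norm, assume that $T\ge2$ is known, and set $L\coloneqq\ln(eT)$. The symbols $\lesssim$, $\asymp$, $O$, $\Omega$, and $\Theta$ hide constants that depend only on $n$. The letters $c$ and $C$ denote positive constants of this kind.

\subsection{Problem setting}
Let $Q=[0,1]^n$. Let $\Ccal$ be the class of concave functions $f\colon Q\to\R$ with $f(0)=0$ and $|f(x)-f(y)|\le\norm{x-y}_1$. We extend each $f\in\Ccal$ to $\R^n$ by $x\mapsto\max_{y\in Q}(f(y)-\norm{x-y}_1)$, which preserves concavity and the Lipschitz bound.

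The agent has an objective $f^*\in\Ccal$. In round $t$, the learner outputs $\hat f_t\in\Ccal$ and then observes a non-empty compact set $X_t\subseteq Q$ and the agent's action $x_t\in X_t$. An oracle returns some $\hat x_t\in\argmax_{x\in X_t}\hat f_t(x)$. For convex $X_t$, this is a convex program. Define
\[
R_T\coloneqq\sum_{t=1}^T\bigl(f^*(x_t)-f^*(\hat x_t)\bigr),\qquad
\Rtl_T\coloneqq R_T+\sum_{t=1}^T\bigl(\hat f_t(\hat x_t)-\hat f_t(x_t)\bigr).
\]
The second sum measures how badly the predictions explain the agent's actions. It is non-negative, so $R_T\le\Rtl_T$. The cumulative suboptimality is $\Delta_T\coloneqq\sum_t\delta_t$, where $\delta_t\coloneqq\max_{x\in X_t}f^*(x)-f^*(x_t)\in[0,n]$. The agent is \emph{optimal} if $\Delta_T=0$.

Our lower bounds concern $R_T$ and hold for \emph{general learners}, which may be randomized and may choose any $\hat x_t\in X_t$ after seeing $X_t$ and before seeing $x_t$.

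\subsection{A linear game on a grid}
Let $G=\{0,1/T,\dots,1\}^n$, and let $P\subseteq\R^G$ be the set of restrictions to $G$ of members of $\Ccal$. A vector $h$ lies in $P$ if and only if $h(0)=0$ and there are slopes $s_z\in[-1,1]^n$ with
\[
h(z')\le h(z)+\inpr{s_z,z'-z}\qquad\text{for all }z,z'\in G.
\]
In that case, $x\mapsto\min_{z\in G}(h(z)+\inpr{s_z,x-z})$ is a member of $\Ccal$ that extends $h$. Hence $P$ is a polytope with a linear description of size polynomial in $T$.

In the \emph{linear game}, a learner outputs $h_t\in\R^G$ and then receives an arbitrary $g_t\in\R^G$ with $\norm{g_t}_1\le1$, for $t=1,\dots,T$.

\begin{definition}
Let $\eta\in[0,1]$, $B\ge0$, and $U\subseteq\R^G$. An \emph{$(\eta,B)$-learner for $U$} is a deterministic learner such that, for every $u\in U$ and all $g_1,\dots,g_T$,
\[
\sum_{t=1}^T\bigl(r_t-\eta|r_t|\bigr)\le B,\qquad\text{where } r_t\coloneqq\inpr{g_t,u-h_t}.
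\]
\end{definition}

\begin{lemma}\label{lem:reduction}
An $(\eta,B)$-learner for $P$ with $\eta\le1/2$ and outputs in $P$ yields predictions $\hat f_t\in\Ccal$ with $\Rtl_T\le4B+4\eta\Delta_T+6n$.
\end{lemma}
\begin{proof}
Let $\hat f_t\in\Ccal$ extend $h_t$. Let $g_t$ put mass $1/2$ on a grid point nearest to $x_t$ and mass $-1/2$ on a grid point nearest to $\hat x_t$. Take $u=f^*|_G$ and put $\rho_t=(f^*-\hat f_t)(x_t)-(f^*-\hat f_t)(\hat x_t)$, so that $\Rtl_T=\sum_t\rho_t$. The Lipschitz bound gives $|\rho_t-2r_t|\le2n/T$, and hence $\sum_t(\rho_t-\eta|\rho_t|)\le2B+3n$. Since $\rho_t\ge f^*(x_t)-f^*(\hat x_t)\ge-\delta_t$, we have $|\rho_t|\le\rho_t+2\delta_t$. Therefore $(1-\eta)\Rtl_T\le2B+3n+2\eta\Delta_T$.
\end{proof}

The following version of the reduction in \citep{Cutkosky2018} enforces constraints on the outputs.

\begin{lemma}\label{lem:projection}
Let $K\supseteq U$ be a polytope. An $(\eta,B)$-learner for $U$ can be turned into an $(\eta,2B)$-learner for $U$ with outputs in $K$.
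\end{lemma}
\begin{proof}
When the given learner proposes $h_t$, output a point $h_t'\in K$ nearest to it in $\norm{\cdot}_\infty$. By duality, there is $\nu_t$ with $\norm{\nu_t}_1\le1$ and $\inpr{\nu_t,v-h_t}\ge\norm{h_t'-h_t}_\infty$ for all $v\in K$. Send $(g_t+\nu_t)/2$ to the given learner. For $u\in U$,
\[
\inpr{g_t,u-h_t'}\le\inpr{g_t,u-h_t}+\norm{h_t'-h_t}_\infty\le\inpr{g_t+\nu_t,u-h_t}.
\]
The claim follows because $r\mapsto r-\eta|r|$ is non-decreasing and positively homogeneous.
\end{proof}

\subsection{Two learners for a dictionary}
We use two learners for combinations of given functions $a_1,\dots,a_M$. Both perform $\mathrm{poly}(M,|G|,T)$ arithmetic operations and need only the values of the $a_i$ on $G$. Appendix~\ref{app:learners} describes them and proves the next two propositions. The first learner is useful when few terms of the combination are active at any one point.

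\begin{proposition}\label{prop:first}
Let $a_1,\dots,a_M\in[-1,1]^G$ and $0<N\le bT$. There is a $(0,3\sqrt{NbT}\ln(eM))$-learner for
\[
\Bigl\{\textstyle\sum_iw_ia_i \;:\; w\ge0,\ \ \sum_iw_i\le N,\ \ \max_{x\in G}\sum_iw_i|a_i(x)|\le b\Bigr\}.
\]
\end{proposition}

The second learner has no dependence on $T$, but requires a Hilbert space structure. Up to constants, its bound follows from \citep[Theorem~1]{Sakaue2026b}. We give a direct proof that makes the running time explicit.

\begin{proposition}\label{prop:second}
Let $\Hcal$ be a Hilbert space of functions such that $|v(x)|\le\kappa\norm{v}_\Hcal$ for all $v\in\Hcal$ and $x\in G$, and let $\norm{a_i}_\Hcal\le1$ for all $i$. For any $\eta\in(0,1]$ and $N>0$, there is an $(\eta,\kappa N(4\lceil\log_2M\rceil+7)/\eta)$-learner for $\{\sum_iw_ia_i|_G:\norm{w}_1\le N\}$.
\end{proposition}

\section{A polynomial-time method with near-optimal regret}\label{sec:method}
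This section proves the following theorem.

\begin{theorem}\label{thm:main}
For every fixed $n$, there is a deterministic learner with predictions in $\Ccal$ that runs in $\mathrm{poly}(T)$ time, calls the forward oracle once per round, and, against an optimal agent, satisfies
\[
R_T\le\Rtl_T\lesssim L^4\,T^{\max\{0,\,1-2/n\}}.
\]
\end{theorem}

\subsection{A dictionary for concave functions}
Fix a smooth function $\psi\colon\R^n\to[0,1]$ that equals $1$ for $|y|\le1$ and $0$ for $|y|\ge2$. An \emph{atom} is a function
\[
a(x)=\psi(y)\cos(\inpr{k,y}+\theta),\qquad y=A(x-z),
\]
where $z\in Q$, $A$ is symmetric positive definite, $k\in\Z^n$, and $\theta\in\{0,\pi/2,\pi,3\pi/2\}$. Its \emph{weight} is
\[
\omega(a)\coloneqq(1+|k|)^2\sqrt{(\tr A)^n/\det A},
\]
which grows with the eccentricity of its support. The dictionary $\Dcal$ consists of the atoms with $|k|\le T$ and $\frac12I\preceq A\preceq C_0TI$ for which the entries of $z$ and $A$ are integer multiples of $1/(2nT^4)$. Here $C_0$ is a sufficiently large constant. Thus $|\Dcal|\le T^{O(1)}$ and $\ln|\Dcal|\lesssim L$.

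Let $\eps_j=2^{-j}$ and $J=\lfloor\min\{1,2/n\}\log_2T\rfloor$. For $0\le j\le J$, we have $\eps_j\ge1/T$ and $\eps_j^{-n/2}\le T$.

\begin{lemma}\label{lem:atoms}
For every $f\in\Ccal$, there are coefficients $w_{j,a}\ge0$, for $0\le j\le J$ and $a\in\Dcal$, such that the functions $u_j\coloneqq\sum_aw_{j,a}a$ satisfy the following:
\begin{enumerate}[label=\textup{(\alph*)},itemsep=1pt]
\item $\max_{x\in Q}|f(x)-\sum_{j=0}^Ju_j(x)|\lesssim L\eps_J$;
\item $\max_{x\in Q}\sum_aw_{j,a}|a(x)|\lesssim L\eps_j$;
\item $\sum_aw_{j,a}\lesssim L\eps_j^{1-n/2}$;
\item if $n\le3$, then $\sum_aw_{j,a}\,\omega(a)\lesssim L\eps_j^{1-n/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We smooth $f$ at each scale and cut the difference of consecutive smoothings into pieces, along ellipsoids determined by the Hessian. We then expand each piece in a Fourier series.

\emph{Step 1: Smoothing.} Let $\bar f(p)=\max_x(f(x)-|x-p|^2/2)$ be the Moreau envelope of $f$. It is concave and $\sqrt n$-Lipschitz, and $\bar f\ge f$. The function $V(p)=\bar f(p)+|p|^2/2$ is the convex conjugate of $|x|^2/2-f(x)$, so it is convex and has a $1$-Lipschitz gradient. Conjugating again gives
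\begin{equation}\label{eq:moreau}
f(x)=\min_pW_x(p),\qquad W_x(p)\coloneqq\bar f(p)+|x-p|^2/2.
\end{equation}
The minimum is attained at $p=x-s$ for any supergradient $s$ of $f$ at $x$. For $0<\eps\le1$, set
\[
f_\eps(x)=-\eps\ln\int e^{-W_x(p)/\eps}\,dp,\qquad
\varphi_\eps(x)=\frac{|x|^2}2-f_\eps(x)=\eps\ln\int e^{(\inpr{p,x}-V(p))/\eps}\,dp.
\]
Since $W_x$ has a $1$-Lipschitz gradient, $\int e^{-(W_x(p)-f(x))/\eps}dp\ge(2\pi\eps)^{n/2}$. On the other hand, $W_x(p)-f(x)$ is non-negative, and it is at least $|p-x|^2/2-\sqrt n|p-x|\ge|p-x|^2/4$ when $|p-x|\ge4\sqrt n$. So the same integral is $O(1)$, and
\begin{equation}\label{eq:smooth-error}
|f_\eps(x)-f(x)|\lesssim\eps\ln(2/\eps).
\end{equation}

Let $\mu_x$ be the log-concave probability density proportional to $e^{-W_x/\eps}$. The same estimates give $\int|p-x|^2\mu_x(p)\,dp\lesssim1$. The mean of $\mu_x$ is $\nabla\varphi_\eps(x)$, and its covariance is $\eps H(x)$, where $H(x)\coloneqq\nabla^2\varphi_\eps(x)$. Substituting $p=x+q$ shows that $f_\eps$ is concave, because an integral of log-convex functions is log-convex. Therefore
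\begin{equation}\label{eq:hessian}
I\preceq H(x)\preceq(C/\eps)I,\qquad|\nabla\varphi_\eps(x)-x|\lesssim1.
\end{equation}
In particular, $\nabla\varphi_\eps$ maps $Q'\coloneqq[-1,2]^n$ injectively into a ball of radius $O(1)$. A change of variables gives
\begin{equation}\label{eq:volume}
\int_{Q'}\det H(x)\,dx\lesssim1.
\end{equation}

\emph{Step 2: Local regularity.} Fix $j$ and $\eps=\eps_j$. Let $d=f_\eps-f_{2\eps}$ if $j\ge1$, and $d=f_1$ if $j=0$. These functions sum over $j$ to $f_{\eps_J}$.

Fix $z\in Q$. Let $\rho$ be the density of $(\eps H(z))^{-1/2}(p-\nabla\varphi_\eps(z))$ for $p\sim\mu_z$. It is log-concave with mean zero and identity covariance. Every such density satisfies $\rho(s)\le Ce^{-c|s|}$ with constants depending only on $n$~\citep[Theorem~2]{Kim2016}. For $\beta\in\{1,1/2\}$, the definition of $\varphi$ gives
\begin{equation}\label{eq:local}
\varphi_{\eps/\beta}(x)=\varphi_{\eps/\beta}(z)+\inpr{\nabla\varphi_\eps(z),x-z}+\frac\eps\beta\Lambda_\beta(\zeta),\qquad
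\Lambda_\beta(\zeta)\coloneqq\ln\frac{\int\rho(s)^\beta e^{\beta\inpr{s,\zeta}}ds}{\int\rho(s)^\beta ds},
\end{equation}
where $\zeta=(H(z)/\eps)^{1/2}(x-z)$. Both integrals are bounded below by a constant, by $\rho^\beta\gtrsim\rho$ and Jensen's inequality. The exponential bound on $\rho$ then shows that $\Lambda_\beta$ and its derivatives up to order $n+3$ are $O(1)$ on $|\zeta|\le c/2$. Since $\nabla^2\Lambda_1(0)=I$, there is a constant $r_0\in(0,1]$ such that these bounds and $\frac12I\preceq\nabla^2\Lambda_1\preceq2I$ hold on $|\zeta|\le2r_0$.

Define $A_z=r_0^{-1}(H(z)/\eps)^{1/2}$ and $E_z(s)=\{x:|A_z(x-z)|\le s\}$. By \eqref{eq:hessian}, $I\preceq A_z\preceq CTI$. Equation~\eqref{eq:local} has two consequences.
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item For $x\in E_z(2)$, we have $\frac12H(z)\preceq H(x)\preceq2H(z)$. Hence, if $E_z(2)$ meets $E_{z'}(2)$, the norms $|A_z\cdot|$ and $|A_{z'}\cdot|$ differ by a factor of at most $2$.
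\item As a function of $y=A_z(x-z)$ on $|y|\le2$, the function $d$ and its derivatives up to order $n+3$ are $O(L\eps)$.
\end{enumerate}
For (ii) with $j\ge1$, the linear terms in \eqref{eq:local} cancel. This leaves $d(x)=d(z)+2\eps\Lambda_{1/2}(r_0y)-\eps\Lambda_1(r_0y)$, and $|d(z)|\lesssim L\eps$ by \eqref{eq:smooth-error}. For $j=0$, use $d=|x|^2/2-\varphi_1$ together with \eqref{eq:smooth-error}, \eqref{eq:hessian}, and \eqref{eq:local}.

\emph{Step 3: Covering.} Choose a maximal family of points $z_i\in Q$ for which the ellipsoids $E_{z_i}(1/6)$ are disjoint. By \eqref{eq:hessian}, it is finite. Write $A_i$ and $E_i$ for $A_{z_i}$ and $E_{z_i}$. For any $x\in Q$, the ellipsoid $E_x(1/6)$ meets some $E_i(1/6)$, and (i) gives $x\in E_i(1/2)$. So the $E_i(1/2)$ cover $Q$. If $E_{i'}(2)$ meets $E_i(2)$, then $E_{i'}(1/6)$ lies in $E_i(7)$ and has comparable volume. Hence each $E_i(2)$ meets only $O(1)$ of the others.

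The ellipsoid $E_i(1/6)$ lies in $Q'$ and has volume $\asymp\eps^{n/2}/\sqrt{\det H(z_i)}$. Combining (i) with \eqref{eq:volume}, we obtain
\begin{equation}\label{eq:count}
\sum_i\sqrt{\det H(z_i)}\lesssim\eps^{-n/2}.
\end{equation}
Since $H\succeq I$, there are $O(\eps^{-n/2})$ ellipsoids. Moreover, the largest eigenvalue $\lambda_i$ of $H(z_i)$ is at most $\det H(z_i)$. For $n\le3$, this gives
\begin{equation}\label{eq:eccentric}
\sqrt{\frac{(\tr A_i)^n}{\det A_i}}\lesssim\Bigl(\frac{\lambda_i^n}{\det H(z_i)}\Bigr)^{1/4}\le(\det H(z_i))^{(n-1)/4}\le\sqrt{\det H(z_i)}.
\end{equation}

\emph{Step 4: Expansion.} Let $\psi_i(x)=\psi(2A_i(x-z_i))$ and $v_i=d\,\psi_i\prod_{i'<i}(1-\psi_{i'})$. Then $\sum_iv_i=d$ on $Q$. As a function of $y=A_i(x-z_i)$, the piece $v_i$ is supported in the unit ball. By (i), (ii), and the bounded overlap, its derivatives up to order $n+3$ are $O(L\eps)$. Its Fourier coefficients on $[-\pi,\pi]^n$ are therefore $O(L\eps(1+|k|)^{-n-3})$.

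Multiplying the Fourier series by $\psi(y)$ writes $v_i$, on all of $\R^n$, as a non-negative combination of atoms with center $z_i$ and matrix $A_i$. The coefficients sum to $O(L\eps)$, even after multiplication by $(1+|k|)^2$. The bounded overlap now gives (b), the bound \eqref{eq:count} gives (c), and \eqref{eq:count} with \eqref{eq:eccentric} gives (d).

It remains to move the atoms into $\Dcal$. Dropping those with $|k|>T$ changes the sum by $O(L\eps/T)$ at each point. Rounding the entries of $z_i$ and $A_i$ changes $y$ by $O(T^{-3})$ on $Q$, and thus changes each remaining atom by $O(T^{-2})$. The coefficients sum to $O(L\eps T)$, so both the sum and the left-hand side of (b) change by $O(L\eps/T)$. The rounded matrix lies between $\frac12A_i$ and $\frac32A_i$, so the weights change by constant factors. Summing these errors over $j$ and applying \eqref{eq:smooth-error} with $\eps=\eps_J$ proves (a).
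\end{proof}

The weights in (d) bound the norms of the atoms in a Sobolev space.

\begin{lemma}\label{lem:sobolev}
Let $n\le3$. There is a Hilbert space $\Hcal$ of functions on $\R^n$ such that $\sup_x|v(x)|\lesssim\sqrt L\,\norm{v}_\Hcal$ for all $v\in\Hcal$, and $\norm{a}_\Hcal\lesssim\omega(a)$ for all $a\in\Dcal$.
\end{lemma}
\begin{proof}
Let $s=n/2+1/(2L)\le2$ and $\norm{v}_\Hcal^2=\int(1+|\xi|^2)^s|\mathcal Fv(\xi)|^2d\xi$, where $\mathcal F$ is the Fourier transform. The first claim follows from the Cauchy--Schwarz inequality and $\int(1+|\xi|^2)^{-s}d\xi\lesssim L$. For the second, write $a(x)=b(A(x-z))$. A change of variables gives
\[
\norm{a}_\Hcal^2=\frac1{\det A}\int(1+|A\xi|^2)^s|\mathcal Fb(\xi)|^2d\xi\lesssim\frac{(\tr A)^{n+1/L}}{\det A}(1+|k|)^4.
\]
Finally, $(\tr A)^{1/L}\lesssim1$ because $\tr A\lesssim T$.
\end{proof}

\subsection{The method}
We learn the coarse scales jointly by Proposition~\ref{prop:second} and each fine scale separately by Proposition~\ref{prop:first}. We keep $\eta$ as a parameter for use in Section~\ref{sec:robust}. Let
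\[
B_n(\eta)\coloneqq
\begin{cases}
1/\eta&\text{if }n\le2,\\
(T/\eta)^{1/3}&\text{if }n=3,\\
T^{1-2/n}&\text{if }n\ge4.
\end{cases}
\]

\begin{proposition}\label{prop:base}
For every $\eta\in[T^{-1/2}/20,1]$, there is an $(\eta,O(L^4B_n(\eta)))$-learner for $P$ with outputs in $P$.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:projection}, we may ignore the constraint on the outputs. Let $u\in P$ be the restriction of $f\in\Ccal$, and take $u_0,\dots,u_J$ from Lemma~\ref{lem:atoms}. The learners below depend only on the bounds in that lemma, and not on $f$. By (b) and (c), Proposition~\ref{prop:first} applies to $u_j$ with $b=CL\eps_j$ and $N=CL\eps_j^{1-n/2}\le bT$. It gives a $(0,O(L^2\sqrt T\eps_j^{1-n/4}))$-learner for scale $j$.

Suppose that $n\ge4$. Run these learners for all $j$ on the same feedback and add their outputs. By (a),
\[
\sum_tr_t\lesssim L^2\sqrt T\sum_{j=0}^J\eps_j^{1-n/4}+LT\eps_J\lesssim L^3T^{1-2/n}.
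\]

Suppose that $n\le3$, and fix a cutoff $m\in\{0,\dots,J\}$. For the coarse part $\sum_{j\le m}u_j$, apply Proposition~\ref{prop:second} to the functions $a/(C\omega(a))$, $a\in\Dcal$. By (d) and Lemma~\ref{lem:sobolev}, we may take $N\asymp L\sum_{j\le m}\eps_j^{1-n/2}$ and $\kappa\asymp\sqrt L$. The fine part $\sum_{j>m}u_j$ lies in the cube $[-CL\eps_m,CL\eps_m]^G$ by (b). For this part, add the learners for the scales $j>m$ and restrict their sum to the cube by Lemma~\ref{lem:projection}. Output the sum of the coarse and fine predictions.

Write $r_t=r_t'+r_t''+e_t$, where the three terms come from the coarse part, the fine part, and the error in (a). Then $|r_t''|\lesssim L\eps_m$, $|e_t|\lesssim L\eps_J$, and
\[
r_t-\eta|r_t|\le(r_t'-\eta|r_t'|)+r_t''+\eta|r_t''|+2|e_t|.
\]
Summing over $t$ yields
\[
\sum_t(r_t-\eta|r_t|)\lesssim\frac{L^{5/2}}\eta\sum_{j\le m}\eps_j^{1-n/2}+L^2\sqrt T\sum_{m<j\le J}\eps_j^{1-n/4}+\eta LT\eps_m+LT\eps_J.
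\]
For $n\le2$, take $m=J$. Since $\eps_J\le2/T$, the right-hand side is $O(L^{7/2}/\eta)$. For $n=3$, take $m=\max\{0,\lfloor\frac23\log_2(\eta^2T)\rfloor\}$, so that $\eps_m\asymp(\eta^2T)^{-2/3}$. Each of the four terms is then $O(L^{5/2}(T/\eta)^{1/3})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:reduction} to the learner of Proposition~\ref{prop:base} with $\eta=1/2$. The running time is bounded below.
\end{proof}

\paragraph{Time complexity.}
We count real arithmetic, rounding, and evaluations of $\psi$ and of elementary functions at unit cost. The grid has $(T+1)^n$ points, and the dictionary has $O(T^{5n(n+3)/2})$ atoms. The subroutines are polynomial in these sizes and in $T$. Each use of Lemma~\ref{lem:projection} solves a linear program of polynomial size and its dual. To make its data rational, we take the radius of the cube to be rational and round $h_t$ to multiples of $1/T$, which adds at most $4$ to the bound in that lemma. The total time is thus polynomial in $T$ for fixed $n$, in addition to $T$ oracle calls. Each prediction is a minimum of $|G|$ affine functions, so the oracle call is itself a linear program when $X_t$ is a polytope.

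\section{Robustness to suboptimal feedback}\label{sec:robust}
We now let $x_t\in X_t$ be arbitrary. As in \citep{Sakaue2025}, the regret compares the learner with the observed actions. The shortfall relative to optimal actions is $R_T+\Delta_T$. The best $\eta$ in Lemma~\ref{lem:reduction} depends on the unknown $\Delta_T$, so we aggregate $O(L)$ copies of the method.

\begin{theorem}\label{thm:robust}
For every fixed $n$, there is a deterministic learner with predictions in $\Ccal$ that runs in $\mathrm{poly}(T)$ time, calls the forward oracle once per round, and, without knowing $\Delta_T$, satisfies
\[
R_T\le\Rtl_T\lesssim L^4\,\Phi_n(T,\Delta_T).
\]
\end{theorem}
\begin{proof}
For $i=0,\dots,\lceil\frac12\log_2T\rceil$, run a copy of the learner of Proposition~\ref{prop:base} with $\eta_i=2^{-i}/10$, and let $h_t^i\in P$ be its output. Starting from $\pi_1^i=1$, set
\[
h_t=\frac{\sum_i\eta_i\pi_t^ih_t^i}{\sum_i\eta_i\pi_t^i}\in P,\qquad
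d_t^i=\inpr{g_t,h_t^i-h_t},\qquad
\pi_{t+1}^i=\pi_t^i\Bigl(1+\frac{\eta_id_t^i}{2n}\Bigr).
\]
Send $c_t^ig_t/2$ to copy $i$, where $c_t^i=1-3\eta_i\sgn(d_t^i)\in[0,2]$.

The weights stay positive because $|d_t^i|\le2n$. Their sum is constant because $\sum_i\eta_i\pi_t^id_t^i=0$. Fix $i$ and drop it from the notation. From $\pi_{T+1}\lesssim L$ and $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, we obtain
\begin{equation}\label{eq:meta}
\sum_t(d_t-\eta|d_t|)\lesssim L/\eta\lesssim LB_n(\eta).
\end{equation}
Let $u\in P$ and $r_t=\inpr{g_t,u-h_t}$. The guarantee of the copy reads
\[
\sum_tc_t\bigl((r_t-d_t)-\eta|r_t-d_t|\bigr)\lesssim L^4B_n(\eta).
\]
We have $c_t(r_t-d_t)\ge r_t-d_t-3\eta|r_t|+3\eta|d_t|$ and $c_t|r_t-d_t|\le2|r_t|+2|d_t|$. So the $t$th summand is at least $(r_t-5\eta|r_t|)-(d_t-\eta|d_t|)$. Adding \eqref{eq:meta} shows that the aggregate is a $(5\eta_i,O(L^4B_n(\eta_i)))$-learner for $P$, for every $i$ at once. Lemma~\ref{lem:reduction} gives
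\[
\Rtl_T\lesssim\min_i\bigl(L^4B_n(\eta_i)+\eta_i\Delta_T\bigr).
\]
Take $\eta_i\asymp(1+\Delta_T)^{-1/2}$ for $n\le2$, $\eta_i\asymp\min\{1,T^{1/4}\Delta_T^{-3/4}\}$ for $n=3$, and $\eta_i\asymp T^{-1/2}$ for $n\ge4$. These values are available because $\Delta_T\le nT$, and they give the claimed bound. The running time is $O(L)$ times that of Theorem~\ref{thm:main}.
\end{proof}

\section{Lower bounds}\label{sec:lower}
We first show that Theorem~\ref{thm:robust} is optimal up to the factor $L^4$. A \emph{budget set} is a set $\{x\in Q:\inpr{p,x}\le b\}$ with positive prices $p$. In the constructions below, unused rounds have singleton feasible sets and contribute nothing.

\begin{theorem}\label{thm:lower}
Let $n\ge2$ and $0\le\Delta\le T$. For every general learner, there are $f^*\in\Ccal$, convex sets $X_t$, and actions $x_t\in X_t$ such that $\Delta_T\le\Delta$ and $\E[R_T]\gtrsim\Phi_n(T,\Delta)$. For $\Delta=0$, we can take $f^*$ to be increasing and every $X_t$ to be a budget set.
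\end{theorem}
\begin{proof}
Let $f_0(x)=\frac12\sum_ix(i)-\frac18|x|^2$, whose gradient lies in $[1/4,1/2]^n$ on $Q$. Given $k\ge1$, divide $Q$ into cubes of side $3h$, where $h=1/(3\lceil k^{1/n}\rceil)$, and let $Z$ consist of the centers of $k$ of them. For $z\in Z$, put $p_z=\nabla f_0(z)$. For a vector $v\perp p_z$ with $|v|=h/4$, consider the affine function
\begin{equation}\label{eq:cap}
\ell_{z,v}(x)\coloneqq f_0(x)+\frac{|x-z-v|^2-h^2}8=f_0(z)+\inpr{p_z-v/4,x-z}-\frac{15h^2}{128}.
\end{equation}
It is at most $f_0$ exactly on the ball of radius $h$ around $z+v$, and this ball lies in the interior of the cube of $z$. Its gradient is $\nabla f_0(z+v)$. For any choice of the vectors $v_z$, the function $f^*=\min\{f_0,\min_{z\in Z}\ell_{z,v_z}\}$ is therefore an increasing member of $\Ccal$, and it equals $\ell_{z,v_z}$ on the corresponding ball.

\emph{Optimal agent.} Take $k=T$. For each $z$, fix a unit vector $e_z\perp p_z$ and let $v_z=\sigma_zhe_z/4$, where the $\sigma_z$ are independent uniform signs. Present each budget set $\{x\in Q:\inpr{p_z,x-z}\le0\}$ once.

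At the point $z-3v_z$, both $f_0$ and $\ell_{z,v_z}$ agree with $f^*$, and their gradients are $p_z+3v_z/4$ and $p_z-v_z/4$. Hence $p_z$ is a supergradient of $f^*$ there. As the point lies on the budget hyperplane, it is optimal, and we let the agent choose it. Its value is $f_0(z)-9h^2/128$, and it reveals only $\sigma_z$. The learner's action $\hat x$ in this round is thus independent of $\sigma_z$. By \eqref{eq:cap} and feasibility,
\[
\E[f^*(\hat x)]\le\E[\ell_{z,v_z}(\hat x)]\le f_0(z)-15h^2/128.
\]
Some choice of signs therefore gives $\E[R_T]\ge3Th^2/64\gtrsim T^{1-2/n}$. It remains to treat $n=3$ with $\Delta\ge T^{1/3}$, and $n=2$ with $\Delta\ge1$.

\emph{Suboptimal agent.} Let $n=3$, $k=\lceil(T/\Delta)^{3/2}\rceil\le T$, and $m=\lfloor T/k\rfloor$. We spend $m$ rounds on each $z$ and use the orthogonal strategy from vector balancing games~\citep{Spencer1977}. Let $S$ be the sum of $x_t-\E[\hat x_t]$ over the earlier rounds spent on $z$. Choose a unit vector $e$ orthogonal to both $p_z$ and $S$, and present the segment with endpoints $z\pm he/2$. Let $x_t$ be an endpoint farthest from $\E[\hat x_t]$. This defines a deterministic sequence of observations, along which $S\perp p_z$ and $|S|^2$ grows by at least $h^2/4$ per round.

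After the $m$ rounds, set $v_z=-hS/(4|S|)$. All $m$ segments lie in the ball on which $f^*=\ell_{z,v_z}$. By \eqref{eq:cap}, these rounds have expected regret $-\inpr{v_z,S}/4\ge h^2\sqrt m/32$, and each has $\delta_t\le h^2/16$. Since $h^2\le k^{-2/3}\le\Delta/T$, we have $\Delta_T\le\Delta$, while
\[
\E[R_T]\gtrsim kh^2\sqrt m\gtrsim\sqrt T\,k^{-1/6}\gtrsim(\Delta T)^{1/4}.
\]

For $n=2$, play the same strategy for $\lfloor\Delta\rfloor$ rounds, with unit-length segments orthogonal to $S$ and centered at the center of $Q$. Then take $f^*(x)=\inpr{S/|S|,x}$. This gives $\Delta_T\le\Delta$ and $\E[R_T]=|S|\ge\sqrt{\lfloor\Delta\rfloor}/2$.
\end{proof}

For $n=2$ and an optimal agent, one scale gives only constant regret. Using all scales together makes the regret unbounded.

\begin{theorem}\label{thm:plane}
Let $n=2$. For every general learner, there is an instance with an optimal agent on which $\E[R_T]\gtrsim\sqrt{\ln T}$.
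\end{theorem}
\begin{proof}
By Theorem~\ref{thm:lower}, we may assume that $T\ge32$. Let $m=\lfloor\log_{16}(T/2)\rfloor$, $h_j=4^{-j}$, and $\alpha=c/\sqrt m$ for a small constant $c$. Starting from $F_0=f_0$, we build random functions $F_1,\dots,F_m$ and set $f^*=F_m$.

At level $j$, divide $Q$ into $16^j$ squares of side $h_j$. Call a square with center $z$ \emph{active} if $\nabla^2(F_{j-1}-F_0)(z)$ has Frobenius norm at most $1/8$. For each active square, the intermediate value theorem gives a unit vector $e$ with $F_{j-1}(z+h_je/4)=F_{j-1}(z-h_je/4)$. Present these two points as a feasible set. Draw a fresh uniform sign $\sigma$ and form the bump
\[
x\mapsto\sigma\alpha h_j^2\inpr{e,y}\psi(y),\qquad y=4(x-z)/h_j.
\]
It is supported in the square and bounded by $2\alpha h_j^2$, and its derivatives of order $i\le3$ are $O(\alpha h_j^{2-i})$. Let $F_j$ be $F_{j-1}$ plus all bumps of level $j$. The construction uses at most $\sum_{j=1}^m16^j\le T$ rounds.

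We check that $f^*\in\Ccal$. The third derivatives of $F_{j-1}$ are $O(\alpha/h_j)$. On an active square, $\nabla^2(F_j-F_0)$ thus has norm at most $1/8+O(\alpha)\le1/4$, and elsewhere it is unchanged. Since $\nabla^2F_0=-I/4$, every $F_j$ is concave. Moreover, $F_m(0)=0$ and $|\nabla F_m-\nabla F_0|=O(\alpha)\le1/2$.

Consider a pair presented at level $j$. Its own bump creates a difference of $2\sigma\alpha h_j^2$ between the two points. Later levels change this by at most $4\alpha\sum_{i>j}h_i^2<\alpha h_j^2$. So the optimal action is determined by $\sigma$ and reveals nothing else. The learner misses it with probability $1/2$, and then loses at least $\alpha h_j^2$.

For fixed $z$, the matrices $\nabla^2(F_j-F_0)(z)$ form a martingale in $j$ with increments $O(\alpha)$. By Chebyshev's inequality, each square is inactive with probability $O(\alpha^2m)\le1/2$. The expected regret is therefore at least $\sum_{j=1}^m16^j\alpha h_j^2/4=\alpha m/4\gtrsim\sqrt{\ln T}$. Some realization of the signs attains this value.
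\end{proof}

\section{Minimax rates without logarithmic gaps}\label{sec:exact}
Let $\mathcal R_n(T)$ be the infimum, over general learners, of the worst-case expected regret against an optimal agent with objective in $\Ccal$.

\begin{theorem}\label{thm:exact}
We have $\mathcal R_1(T)\asymp1$, $\mathcal R_2(T)\asymp\sqrt{\ln T}$, and $\mathcal R_n(T)\asymp T^{1-2/n}$ for $n\ge3$. Deterministic learners attain these rates.
\end{theorem}

We use the vote of \citep{Joshi2026,Dewasurendra2026} with partitions in place of covers. The accuracy at each level can then depend on $f^*$, which is what improves $\ln T$ to $\sqrt{\ln T}$.

\begin{lemma}\label{lem:vote}
For each $k\ge0$, fix a partition of $\Ccal$ into at most $2^{2^k}$ parts, and let $D_k(f)$ be the sup-norm diameter on $Q$ of the part containing $f$. Against an optimal agent, a deterministic general learner achieves $R_T\le n+4\sum_{k:\,2^{k+1}\le T}2^kD_k(f^*)$.
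\end{lemma}
\begin{proof}
For $2^{k+1}\le T$, give each part of the $k$th partition the weight $2^{-2^{k+1}}$. The total weight is less than $1$. A part \emph{approves} $x\in X_t$ if $x$ is optimal for one of its members. Choose $\hat x_t$ with the largest approving weight. Then delete the parts that do not approve $x_t$, and double the weights of those that approve $x_t$ but not $\hat x_t$. By the choice of $\hat x_t$, the added weight is at most the deleted weight.

The $k$th part containing $f^*$ is never deleted, and it is doubled whenever the loss $f^*(x_t)-f^*(\hat x_t)$ exceeds $2D_k(f^*)$. This happens fewer than $2^{k+1}$ times. Hence the $s$th largest loss is at most $2D_k(f^*)$ for $2^{k+1}\le s<2^{k+2}$. The largest loss is at most $n$, and summing over $s$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
For $n\ge2$, the lower bounds are Theorems~\ref{thm:lower} and~\ref{thm:plane}. For $n=1$, use $X_1=Q$ and $f^*(x)=\pm x$.

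For a set $S$ of functions, let $e_k(S)$ be the infimum of the radii for which $2^{2^k}$ sup-norm balls cover $S$. \citet{Bronshtein1976} proved that $e_k(\Ccal)\lesssim2^{-2k/n}$. Lemma~\ref{lem:vote} then gives the upper bounds for $n\ne2$.

Let $n=2$, and let $S$ be the unit ball of the Sobolev space $H^2(Q')$. We use two known results. First, $e_k(S)\lesssim2^{-k}$~\citep{Birman1967}. Second, if the unit ball of a Hilbert space satisfies this bound in some other norm, then it has partitions into at most $2^{2^k}$ parts whose diameters in that norm satisfy
\[
\sup_{v\in S}\sum_{k\ge0}\bigl(2^kD_k(v)\bigr)^2\lesssim1.
\]
This is Talagrand's bound on the functional $\gamma_{1,2}$ of a $2$-convex body~\citep[Section~4.1]{Talagrand2014}.

A concave function need not lie in $H^2$, but its Moreau envelope does. Indeed, $\bar f$ and its gradient are $O(1)$ on $Q'$, and $-I\preceq\nabla^2\bar f\preceq0$ almost everywhere, so $\bar f\in CS$. For $x\in Q$, the minimum in \eqref{eq:moreau} is attained in $Q'$. Hence $\max_Q|f-g|\le\max_{Q'}|\bar f-\bar g|$ for all $f,g\in\Ccal$. Pulling the partitions of $CS$ back through $f\mapsto\bar f$ gives partitions of $\Ccal$ with $\sum_k(2^kD_k(f))^2\lesssim1$ for every $f$. Lemma~\ref{lem:vote} and the Cauchy--Schwarz inequality yield $R_T\lesssim\sqrt{\ln T}$.
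\end{proof}

\section{Conclusion and discussion}
For Lipschitz concave objectives in any fixed dimension, we have determined the minimax regret of online inverse optimization against an optimal agent. We have also given a polynomial-time proper method that is within an $O(\ln^4T)$ factor of optimal, and for $n\ge2$ it remains so at every level of suboptimality.

Several limitations remain. Our constants depend on $n$, and the exponent of the running time is quadratic in $n$, so the method is not yet practical. The learner that removes the logarithmic factors is neither proper nor efficient. Theorem~\ref{thm:plane} uses two-point feasible sets, and we do not know whether bounded regret is possible in the plane when all feasible sets are convex. We have not shown that the $\sqrt{\Delta_T}$ term is necessary for $n=1$. The most interesting open question, in our view, is whether the rates in \eqref{eq:rate} can be attained in time polynomial in both $n$ and $T$.

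\appendix
\section{Details of the two dictionary learners}\label{app:learners}

\subsection{Proof of Proposition~\ref{prop:first}}
We use an unnormalized form of the Prod update~\citep{CesaBianchi2007}. Let $\alpha=\frac12\sqrt{N/(bT)}\le\frac12$ and $q_{t,i}=\inpr{g_t,a_i}\in[-1,1]$. Start from $w_{1,i}=N/M$, output $h_t=\sum_iw_{t,i}a_i$, and update $w_{t+1,i}=w_{t,i}(1+\alpha q_{t,i})$. Then
\[
\sum_iw_{T+1,i}=N+\alpha\sum_t\inpr{g_t,h_t}.
\]
Let $u=\sum_iw_i^*a_i$ belong to the set in the proposition. We have $\sum_iw_i^*q_{t,i}^2\le\sum_iw_i^*|q_{t,i}|\le b$. Using $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, and then $w^*\ln(w/w^*)\le w$ and $w_i^*\le N$, we obtain
\[
\alpha\sum_t\inpr{g_t,u}-\alpha^2bT\le\sum_iw_i^*\ln\frac{w_{T+1,i}}{w_{1,i}}\le\sum_iw_{T+1,i}+N\ln M.
\]
Hence $\sum_tr_t\le N\ln(eM)/\alpha+\alpha bT\le3\sqrt{NbT}\ln(eM)$. \qed

\subsection{Proof of Proposition~\ref{prop:second}}
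The learner maintains $w\in\R^M$, initially zero, and outputs $N\sum_iw_ia_i|_G$. Let $w_t$ be the value of $w$ at the start of round $t$, and let $q_t=(\inpr{g_t,a_i}/\kappa)_{i=1}^M$. If $\Gamma$ is the Gram matrix of the $a_i$ in $\Hcal$, then
\begin{equation}\label{eq:gram}
\Gamma_{ii}\le1\qquad\text{and}\qquad\inpr{q_t,v}^2\le v^\top\Gamma v\quad\text{for all }v\in\R^M.
\end{equation}
The matrix $\Gamma$ appears only in the analysis. Put $K=\lceil\log_2M\rceil$ and $\lambda=4/\eta$. After scaling by $\kappa N$, it suffices to prove $\sum_t(r_t-\eta|r_t|)\le(4K+7)/\eta$ for $r_t=\inpr{q_t,w^*-w_t}$ and $\norm{w^*}_1\le1$.

\paragraph{The learner.}
A \emph{term} has a direction $q$, a weight $\gamma$, and a width $h$. Its \emph{displacement} is $\delta=\inpr{q,w-w^\circ}$, where $w^\circ$ is the value of $w$ when the term was created. As in \citep{Gupta2026}, the term is active until $|\delta|$ first reaches $h$, and is then \emph{revoked} permanently. The current metric is $H=\lambda I+\sum_{\text{active}}\gamma qq^\top$.

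Before the first round, for each coordinate $i$ and each $k=0,\dots,K$, create an \emph{initial term} whose direction is the $i$th unit vector, with weight $\lambda2^k$ and width $2^{-k}$. Skip rounds with $q_t=0$. In any other round, move $w$ with velocity $H^{-1}q_t$ for one unit of time, updating $H$ at each revocation. At the end of the move, let $s_t=q_t^\top H^{-1}q_t$, and create a term with direction $q_t$, weight $\gamma_t=\eta^2/(3s_t)$, and width $3s_t/\eta$. The whole path of $w$ has at most $2T+M(K+1)$ linear pieces, so the number of arithmetic operations is polynomial.

\paragraph{Accounting.}
We follow $D=(w-w^*)^\top H(w-w^*)$. Before any term is created, $D\le\lambda$. Call the terms that are still active after round $T$ \emph{survivors}, and remove them at that time for the sake of the analysis. Afterwards $D\ge0$.

During a move, $H$ only decreases. So, at time $\tau\in[0,1]$ of round $t$, the quantity $\xi=\inpr{q_t,w-w_t}$ lies in $[0,\tau s_t]$. Between revocations, $D$ has derivative $-2(r_t-\xi)$. The motion in round $t$ thus changes $D$ by at most $-2r_t+s_t$.

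Creating a term and later removing it at displacement $\delta$ changes $D$ in total by
\begin{equation}\label{eq:lifetime}
\gamma\bigl(2\delta\inpr{q,w^*-w^\circ}-\delta^2\bigr),
\end{equation}
where $|\delta|\le h$, with equality if the term is revoked. For the term of round $t$, we have $|\inpr{q_t,w^*-w^\circ}|\le|r_t|+s_t$ and $\gamma h=\eta$. Hence \eqref{eq:lifetime} is at most $2\eta|r_t|+\gamma_t(2|\delta|s_t-\delta^2)$. The last summand equals $(2\eta-3)s_t\le-s_t$ for a revoked term, and is at most $\gamma_ts_t^2\le s_t$ for a survivor.

For an initial term on coordinate $i$, we have $\gamma h=\lambda$. So \eqref{eq:lifetime} is at most $2\lambda|w_i^*|$, and at most $2\lambda|w_i^*|-\lambda h$ if the term is revoked. Let $S$ be the total width of the revoked initial terms, and let $\mathcal T$ be the set of rounds whose terms survive. Adding all the changes gives
\begin{equation}\label{eq:ledger}
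2\sum_t(r_t-\eta|r_t|)\le\lambda(2K+3)-\lambda S+2\sum_{t\in\mathcal T}s_t.
\end{equation}

\paragraph{The survivors.}
Let $\bar H$ be the diagonal matrix formed by $\lambda I$ and the surviving initial terms. If no initial term on coordinate $i$ is revoked, then $1/\bar H_{ii}\le2^{-K}/\lambda$. Otherwise $1/\bar H_{ii}\le2h/\lambda$, where $h$ is the largest revoked width on that coordinate. Since $2^K\ge M$, \eqref{eq:gram} gives $\tr(\Gamma\bar H^{-1})\le(1+2S)/\lambda$.

Now add the terms of the rounds $t\in\mathcal T$ to $\bar H$ in order. Just before term $t$ is added, $\bar H$ contains only terms that were active at the end of move $t$. Hence $\bar s\coloneqq q_t^\top\bar H^{-1}q_t\ge s_t$. With $v=\bar H^{-1}q_t$, the Sherman--Morrison formula and \eqref{eq:gram} show that the addition lowers $\tr(\Gamma\bar H^{-1})$ by
\[
\frac{\gamma_tv^\top\Gamma v}{1+\gamma_t\bar s}\ge\frac{\gamma_t\bar s^2}{1+\gamma_t\bar s}\ge\frac{\gamma_ts_t^2}{1+\gamma_ts_t}\ge\frac{\eta^2s_t}4.
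\]
The trace stays non-negative, so $2\sum_{t\in\mathcal T}s_t\le8(1+2S)/(\eta^2\lambda)=\lambda/2+\lambda S$. Substituting this into \eqref{eq:ledger} cancels $S$ and gives $\sum_t(r_t-\eta|r_t|)\le(4K+7)/\eta$. \qed

\end{document}
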